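# Lossless and Lossy Value Compression for Planning in Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-horizon planning in *decentralized partially observable Markov decision processes (Dec-POMDPs)* is NEXP-complete. This article asks how much of that difficulty remains when the values of a good joint policy have a compact form that is unknown to the planner. The values in question are those of all combinations of a state with sub-trees of that one policy, including combinations that never occur together. First, suppose that at each stage they are uniformly within $\delta$ of a multilinear function of $r$ features for each of $n-1$ of the $n$ agents. We give a planner that uses space polynomial in $r$, the horizon $h$ and the model size. For fixed numbers of agents and observations it loses $O(h\,r^{(n-1)/2}\delta)$ against that policy, and so loses nothing when $\delta=0$. Second, we prove that the exponent $(n-1)/2$ is optimal for every $n\ge2$: unless EXP = NEXP, no planner running in singly exponential time can lower it. Finally, we consider values that are factored into individual utilities. For sums of utilities, the loss is $O(h\delta)$. For arbitrary monotone functions of such sums, planning is NEXP-hard even with two agents and zero error.

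## 1. Introduction

The Dec-POMDP describes a team whose members share a reward but act on private observations. Solving one is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002), and approximation is as hard (Rabinovich, Goldman, & Rosenschein, 2003). The single-agent problem is PSPACE-complete (Papadimitriou & Tsitsiklis, 1987). Decentralization therefore appears to cost a second exponential, and it is important to know what kind of structure removes that cost.

Two kinds of compression have been used for this purpose. Oliehoek, Spaan, Amato, and Whiteson (2013) compress *histories*. Their algorithm GMAA\*-ICE merges histories that induce the same belief, and it reaches long horizons when few clusters remain. Boularias and Chaib-draa (2008) compress *values*, by exploiting linear dependencies among sub-tree policies. Oliehoek et al. found the second approach less scalable. One of their explanations is that it leaves the policies themselves exponentially large.

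Yet compact values are a much weaker requirement than few clusters. A single agent can have exponentially many distinct beliefs, while the value of each of its sub-tree policies is just a vector indexed by states. Compact values are also the premise of value factorization in multiagent learning (Sunehag et al., 2018; Rashid et al., 2018).

This leaves two questions. Do compact values remove the second exponential? If so, how accurate must the representation be? We answer both for low-rank representations, assuming nothing about the dynamics or about what the agents share.

### 1.1 Contributions

The *value table* of a joint policy at a given stage lists the value of every combination of a state with one sub-tree of each agent. Errors are measured in the maximum norm over the whole table and summed over stages. Our planners are given neither the policy nor its tables.

1. We show that compressible values yield compressed policies. In space polynomial in the input and $r$, one can find a joint policy, described by polynomially many bits, that is at least as good as every joint policy whose value tables have rank at most $r$ (Corollary 1). The rank condition concerns all agents but one.

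2. We extend this to lossy compression. The loss is at most $4(2d)^{(n-1)/2}$ times the error of the best rank-$r$ approximation, where $d=1+r(|\mathcal O_*|+1)$ and $\mathcal O_*$ is the largest observation set (Theorem 1).

3. We prove that the exponent of $r$ is optimal for every fixed $n\ge2$ among singly exponential planners, unless EXP = NEXP. This holds with binary actions and observations, even if the loss may grow by any polynomial in the model size (Theorem 3 and Corollary 3).

4. We separate three ways of combining individual utilities. For sums, a polynomial-space planner loses at most four times the error (Theorem 2). Exact combinations by a sufficiently smooth function can be matched to inverse polynomial accuracy in polynomial space. For two agents with scalar utilities, a polynomial Lipschitz constant is enough (Corollary 2). Exact monotone combinations leave the problem NEXP-hard (Theorem 4).

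These are results about complexity. The planners enumerate exponentially many candidates, and we report no experiments.

### 1.2 Organization

Section 2 fixes notation. Section 3 develops the planners, and Section 4 proves the lower bounds. Section 5 discusses the assumptions. Sections 6 and 7 cover related and future work, and Section 8 concludes. Three auxiliary lemmas are proved in the appendix.

## 2. Background

**Definition 1.** A *Dec-POMDP* $M$ consists of

- $n\ge2$ agents, with finite action sets $\mathcal A_i$ and observation sets $\mathcal O_i$;
- a finite state set $\mathcal S$ and an initial distribution $b^0$;
- probabilities $P(s',\boldsymbol o\mid s,\boldsymbol a)=\Pr(s'\mid s,\boldsymbol a)\Pr(\boldsymbol o\mid\boldsymbol a,s')$ of the next state and joint observation;
- rewards $R(s,\boldsymbol a)\in[-1,1]$ and a horizon $h$.

All numbers are rational and listed explicitly. We write $|M|$ for the input length, with $h$ in unary. The set $\mathcal S^t$ contains the states reachable at stage $t$ under some sequence of joint actions. Throughout, $k=n-1$.

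Policies are deterministic trees that assign an action to every observation history. A *sub-tree policy* $\gamma_i$ for stage $t$ covers stages $t,\dots,h-1$, and $\gamma_i\!\Downarrow_{o}$ is its continuation after observation $o$. If $\boldsymbol a$ is the joint action at the roots of $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_n)$, then

$$V^t(s,\boldsymbol\gamma)=R(s,\boldsymbol a)+\sum_{s',\boldsymbol o}P(s',\boldsymbol o\mid s,\boldsymbol a)\,V^{t+1}(s',\boldsymbol\gamma\!\Downarrow_{\boldsymbol o}),\qquad V^h=0. \tag{2.1}$$

The value of a joint policy is $V(\boldsymbol\pi)=\sum_s b^0(s)V^0(s,\boldsymbol\pi)$.

Let $\Delta$ be the least common denominator of the entries of $b^0$, $P$ and $R$, and put $\epsilon_0=\Delta^{-(h+1)}/2$. This number has polynomially many bits. Every joint policy value is a multiple of $2\epsilon_0$, so a positive difference of values is at least $2\epsilon_0$. Hence, for $E\ge0$,

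$$V(\boldsymbol\pi)-V(\boldsymbol\pi')\le E+\epsilon_0\quad\Longrightarrow\quad V(\boldsymbol\pi)-V(\boldsymbol\pi')\le 2E. \tag{2.2}$$

## 3. Planning with Compressed Values

We label the sub-trees of a good policy with their features and write down a short description of how the labels of parents and children fit together. Any policy that obeys this description turns out to have almost the same value. The planner can therefore search over descriptions.

### 3.1 Value Rank

**Definition 2** (Value table). For a joint policy $\boldsymbol\pi$, let $\Gamma_i^t$ be the set of stage-$t$ sub-trees of $\pi_i$. The *value table* of $\boldsymbol\pi$ at stage $t$ is the restriction of $V^t$ to $\mathcal S^t\times\Gamma_1^t\times\dots\times\Gamma_n^t$.

**Definition 3** (Rank and error). A real function $W$ on this domain has *rank at most $r$* if, for each $i\le k$, the matrix of $W$ with rows $\gamma_i$ and columns $(s,\boldsymbol\gamma_{\ne i})$ has rank at most $r$. The *rank-$r$ error* of $\boldsymbol\pi$ is

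$$e_r(\boldsymbol\pi)=\sum_{t=0}^{h-1}\ \min_{W\text{ of rank}\le r}\|V^t-W\|_\infty .$$

The *additive error* $e_+(\boldsymbol\pi)$ is defined in the same way, with $W$ ranging over functions of the form $\sum_{i=1}^n u_i(s,\gamma_i)$.

Agent $n$ is exempt from the rank condition because the planner will compute its best response. For two agents, the definition is ordinary matrix rank.

*Example* 1. A clustered policy with at most $r$ types per agent and stage has at most $r$ sub-trees per agent and stage, once impossible observations are routed to existing types. So $e_r=0$. A POMDP, viewed as a Dec-POMDP in which only agent 1 acts and observes, has $e_{|\mathcal S|}=0$ for every policy, however many beliefs it reaches.

*Example* 2. Two robots perform separate tasks and receive arbitrarily correlated observations of weather that they cannot influence. Their rewards add, except for a penalty when they choose the same radio channel. If a joint policy uses disjoint sets of channels for the two robots at each stage, its value tables are additive. Then $e_+=e_{|\mathcal S|+1}=0$, although other policies for the same model need not have additive tables.

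### 3.2 Blueprints

Fix a finite set $\Lambda$ of *labels*. A *step* of agent $i$ is a tuple $(a,v,(v_o)_{o\in\mathcal O_i})$ consisting of an action, a label, and a successor label for each observation.

**Definition 4** (Blueprint). A *blueprint* consists of a root label and a set of *allowed* steps for each stage $t<h$. Every label is *viable* at stage $h$. A label $v$ is viable at stage $t<h$ if some allowed step $(a,v,(v_o))$ has all its successors viable at stage $t+1$.

A viable label $v$ generates a sub-tree policy $\hat\gamma^t(v)$: take the lexicographically first such step, perform $a$, and continue with $\hat\gamma^{t+1}(v_o)$ after observing $o$. A viable root thus generates a full policy.

A family of blueprints is *succinct* if its labels and blueprints have encodings of polynomial length, and one can test in polynomial time whether a step is allowed.

**Algorithm 1** Blueprint search.

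1. Enumerate all tuples of blueprints for agents $1,\dots,k$ from a given succinct family.
2. For each tuple with viable roots, compute the value of agent $n$'s best response to the generated policies.
3. Return a tuple of highest value. It represents the generated policies together with that best response.

**Lemma 1.** *Algorithm 1 runs in polynomial space. Every action of the returned joint policy can be computed from the returned tuple and the agent's own history in polynomial space.*

*Proof.* See Appendix A.1. □

To analyze the search, fix a joint policy $\boldsymbol\pi$. A *representation* of its values consists of labels $v_i^t(\gamma_i)\in\Lambda$, for $i\le k$ and $\gamma_i\in\Gamma_i^t$, and *decoders* $C^t_{s,\gamma_n}:\Lambda^k\to\mathbb R$, for $s\in\mathcal S^t$ and $\gamma_n\in\Gamma^t_n$. At stage $h$ the empty sub-tree gets an arbitrary label and the decoders are zero. The error at stage $t$ is

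$$\delta_t=\max_{s,\boldsymbol\gamma}\big|V^t(s,\boldsymbol\gamma)-C^t_{s,\gamma_n}(v_1^t(\gamma_1),\dots,v_k^t(\gamma_k))\big|,$$

so $\delta_h=0$. Each $\gamma_i\in\Gamma_i^t$ defines an *original step*, made of its root action, its label and the labels of its continuations.

Now take any steps $(a_i,v_i,(v_{i,o}))$ for agents $i\le k$. Let $a_n$ be the root action of $\gamma_n\in\Gamma_n^t$. The *residual* of these steps is

$$G^t_{s,\gamma_n}=R(s,\boldsymbol a)+\sum_{s',\boldsymbol o}P(s',\boldsymbol o\mid s,\boldsymbol a)\,C^{t+1}_{s',\gamma_n\Downarrow_{o_n}}(v_{1,o_1},\dots,v_{k,o_k})-C^t_{s,\gamma_n}(v_1,\dots,v_k). \tag{3.1}$$

By (2.1), every combination of original steps satisfies

$$|G^t_{s,\gamma_n}|\le\delta_t+\delta_{t+1}. \tag{3.2}$$

**Lemma 2** (Replacement). *Suppose that the blueprint of each agent $i\le k$ has root $v_i^0(\pi_i)$ and allows all original steps. Suppose also that, for some $K\ge1$, every combination of allowed steps satisfies $|G^t_{s,\gamma_n}|\le K(\delta_t+\delta_{t+1})$ for all $t$, $s$ and $\gamma_n$. Then the roots are viable, and the generated policies $\pi_i'$ satisfy*

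$$|V(\pi_1',\dots,\pi_k',\pi_n)-V(\boldsymbol\pi)|\le 2K\sum_t\delta_t .$$

*Proof.* The original steps show, by backward induction, that all original labels are viable.

We claim that for all viable labels $v_1,\dots,v_k$ at stage $t$, all $s\in\mathcal S^t$ and all $\gamma_n\in\Gamma_n^t$,

$$\big|V^t(s,\hat\gamma^t_1(v_1),\dots,\hat\gamma^t_k(v_k),\gamma_n)-C^t_{s,\gamma_n}(v_1,\dots,v_k)\big|\le K\sum_{u=t}^{h-1}(\delta_u+\delta_{u+1}).$$

Both sides vanish for $t=h$. For $t<h$, expand the value by (2.1). The difference becomes the residual of the chosen steps plus an average of differences of the same kind at stage $t+1$. This proves the claim.

At the root labels, the decoder is within $\delta_0$ of $V^0(s,\boldsymbol\pi)$. The two joint policies therefore differ in value by at most $\delta_0+K(2\sum_t\delta_t-\delta_0)\le2K\sum_t\delta_t$. □

The decoders may be exponentially large, but they occur only in the analysis.

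### 3.3 Low-Rank Values

There can be exponentially many original steps, so a succinct blueprint cannot list them. We enclose them in an ellipsoid. The first lemma provides short labels and the second provides the ellipsoid.

**Lemma 3.** *Let $W$ have rank at most $r$, and let $B$ be a positive integer. There are labels $v_i(\gamma_i)\in[-1,1]^r$, with coordinates that are multiples of $1/B$, and multilinear forms $C_{s,\gamma_n}$ such that*

$$|W(s,\boldsymbol\gamma)-C_{s,\gamma_n}(v_1(\gamma_1),\dots,v_k(\gamma_k))|\le k\,r^k\|W\|_\infty/B .$$

**Lemma 4.** *Every finite nonempty set $X\subset\mathbb R^d$ contains points $x_1,\dots,x_{2d}$, not necessarily distinct, such that*

$$X\subseteq\mathcal E(x_1,\dots,x_{2d})=\Big\{\sum_jc_jx_j:\ \sum_jc_j^2\le1\Big\}.$$

Both are proved in Appendix A.2. They use the barycentric spanners of Awerbuch and Kleinberg (2004) and the volumetric spanners of Hazan and Karnin (2016), respectively. Lemma 4 is a known fact.

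**Theorem 1** (Planning with low-rank values). *Let $d=1+r(|\mathcal O_*|+1)$. Given $M$ and $r\ge 1$, one can compute in space polynomial in $|M|$ and $r$ a joint policy $\hat{\boldsymbol\pi}$, represented as in Algorithm 1, such that every joint policy $\boldsymbol\pi$ satisfies*

$$V(\hat{\boldsymbol\pi})\ \ge\ V(\boldsymbol\pi)-4\,(2d)^{(n-1)/2}\,e_r(\boldsymbol\pi).$$

*In particular, the running time is $2^{\mathrm{poly}(|M|,r)}$.*

*Proof.* Put $K=(2d)^{k/2}$ and $B=\lceil4kh^2r^k(2d)^k/\epsilon_0\rceil$. Let $\Lambda$ be the grid of Lemma 3. Its elements have polynomially many bits. Associate with each step the vector $x=(1,v,(v_o)_o)$, padded with zeros to lie in $\mathbb R^d$.

For each stage and action, a blueprint in our family either forbids the action or lists $2d$ step vectors. A step is allowed if its action is not forbidden and its vector lies in the ellipsoid $\mathcal E$ of the corresponding list. Membership is decided by finding the minimum-norm solution of a rational linear system. So the family is succinct, and we run Algorithm 1 on it.

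Fix $\boldsymbol\pi$, and let $W^t$ be a best rank-$r$ approximation of its stage-$t$ table. Since $\|V^t\|_\infty\le h$ and the zero function is a candidate, $\|W^t\|_\infty\le2h$. Lemma 3 gives a representation with multilinear decoders and

$$2K\sum_t\delta_t\le 2K\big(e_r(\boldsymbol\pi)+2kh^2r^k/B\big)\le2Ke_r(\boldsymbol\pi)+\epsilon_0 .$$

For each agent, stage and action, apply Lemma 4 to the vectors of the original steps with that action. Forbid the action if there are none. Together with the original root labels, this defines blueprints in our family that allow all original steps.

Fix $t$, $s$, $\gamma_n$ and the actions $a_1,\dots,a_k$. Multiply the reward in (3.1) by the first coordinates of the $k$ step vectors, which all equal 1. The residual then becomes a multilinear form $G$ in those vectors.

Allowed vectors can be written $x^i=\sum_jc^i_jx^i_j$, where each $x^i_j$ is the vector of an original step with action $a_i$. By the Cauchy–Schwarz inequality, $\sum_j|c_j^i|\le\sqrt{2d}$. Multilinearity and (3.2) give

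$$|G(x^1,\dots,x^k)|\le\sum_{j_1,\dots,j_k}|c^1_{j_1}\cdots c^k_{j_k}|\,\big|G(x^1_{j_1},\dots,x^k_{j_k})\big|\le K(\delta_t+\delta_{t+1}).$$

So Lemma 2 applies. Algorithm 1 examines these blueprints, and a best response is at least as good as $\pi_n$. Hence $V(\boldsymbol\pi)-V(\hat{\boldsymbol\pi})\le2Ke_r(\boldsymbol\pi)+\epsilon_0$, and (2.2) completes the proof. □

**Corollary 1** (Lossless compression). *If some optimal joint policy has $e_r=0$, then $\hat{\boldsymbol\pi}$ is optimal. Given $M$, a rational threshold $\theta$, and $r$ in unary, it is PSPACE-complete to distinguish the following cases:*

- *some $\boldsymbol\pi$ with $e_r(\boldsymbol\pi)=0$ has value at least $\theta$;*
- *every joint policy has value below $\theta$.*

*Proof.* Optimality and membership follow from Theorem 1. Hardness follows from Example 1 and the PSPACE-hardness of the threshold problem for POMDPs with unary horizon (Papadimitriou & Tsitsiklis, 1987). □

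### 3.4 Factored Values

For additive tables, intervals can replace the ellipsoids, and the dependence on dimension disappears from the loss.

**Theorem 2** (Planning with additive values). *In space polynomial in $|M|$, one can compute a joint policy $\hat{\boldsymbol\pi}$, represented as in Algorithm 1, such that $V(\hat{\boldsymbol\pi})\ge V(\boldsymbol\pi)-4e_+(\boldsymbol\pi)$ for every $\boldsymbol\pi$.*

*Proof.* Put $B=\lceil2hk/\epsilon_0\rceil$. Labels are vectors in $[-4h,4h]^{\mathcal S}$ whose coordinates are multiples of $1/B$. For a step $(a_i,v,(v_o))$ of agent $i$, a state $s\in\mathcal S^t$, and a joint action $\boldsymbol a$ containing $a_i$, define

$$g_{i,s,\boldsymbol a}=\sum_{s',\boldsymbol o}P(s',\boldsymbol o\mid s,\boldsymbol a)\,v_{o_i}(s')-v(s),$$

omitting the sum when $t=h-1$. At each stage, a blueprint forbids some actions and gives an interval for each remaining pair $(s,\boldsymbol a)$. The endpoints lie in $[-8h,8h]$ and are multiples of $1/(B\Delta)$. A step is allowed if its action is not forbidden and all its numbers $g_{i,s,\boldsymbol a}$ lie in their intervals. This family is succinct.

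Fix $\boldsymbol\pi$ and best additive approximations $W^t=\sum_iu_i^t$. As before, $\|W^t\|_\infty\le2h$. By moving functions of $s$ into $u^t_n$, we may assume that for each $i\le k$ the function $u_i^t(s,\cdot)$ vanishes at some sub-tree. Each $u_i^t(s,\gamma_i)$ is then a difference of two entries of $W^t$, so it lies in $[-4h,4h]$.

Label $\gamma_i$ with $u_i^t(\cdot,\gamma_i)$, rounded to the grid and set to zero outside $\mathcal S^t$. Use the decoders $\sum_{i\le k}v_i(s)+u_n^t(s,\gamma_n)$. Then $2\sum_t\delta_t\le2e_+(\boldsymbol\pi)+\epsilon_0$.

Keep the original root labels, forbid unused actions, and choose the smallest intervals that allow all original steps. For fixed $s$, $\gamma_n$ and $\boldsymbol a$, the residual equals $\sum_{i\le k}g_{i,s,\boldsymbol a}$ plus a constant. On allowed steps it therefore lies between its values on two combinations of original steps: one that minimizes every summand and one that maximizes every summand. By (3.2), Lemma 2 applies with $K=1$. We conclude with (2.2), as in Theorem 1. □

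Nonlinear combinations of utilities can have exponential rank. Theorem 1 still applies if the error decreases faster than $r^{-k/2}$.

**Corollary 2** (Smooth mixing). *Fix $n$ and positive integers $\mu,\nu$ with $\nu>\mu(n-1)/2$. Call $\boldsymbol\pi$ $L$-smooth if its value tables have the form*

$$V^t(s,\boldsymbol\gamma)=f^t_{s,\gamma_n}\big(u_1^t(s,\gamma_1),\dots,u_k^t(s,\gamma_k)\big),\qquad u_i^t(s,\gamma_i)\in[0,1]^\mu,$$

*where all partial derivatives of $f^t_{s,\gamma_n}$ of order $\nu-1$ exist and are $L$-Lipschitz on $[0,1]^{\mu k}$. In space polynomial in $|M|$, $L$ and $1/\epsilon$, one can find a joint policy that loses at most $\epsilon$ against every $L$-smooth joint policy.*

*Proof.* Partition $[0,1]^\mu$ into $J^\mu$ equal cubes. On each product of $k$ cubes, replace $f$ by its Taylor polynomial of degree $\nu-1$ at the center. The error is $O(LJ^{-\nu})$.

As a function of $\gamma_i$, the result is a linear combination of monomials in $u_i^t(s,\gamma_i)$ of degree below $\nu$, each multiplied by the indicator of a cube. Letting $s$ vary gives $r=O(|\mathcal S|J^\mu)$ functions in all. Theorem 1 bounds the loss by

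$$O\big(hL\,(|\mathcal S||\mathcal O_*|)^{k/2}J^{\mu k/2-\nu}\big).$$

The exponent of $J$ is at most $-1/2$, so a polynomially large $J$ suffices. □

The case $n=2$, $\mu=\nu=1$ covers Lipschitz functions of scalar utilities. It needs the square root in Theorem 1, since a factor linear in $r$ would give no convergence.

## 4. Limits of Value Compression

We now show that the exponent in Theorem 1 cannot be lowered, and that monotonicity cannot replace smoothness in Corollary 2. Both proofs start from a Dec-POMDP in which the agents are cross-examined about an exponentially long proof. We then add a comparison that is redundant in honest play. Its purpose is to suppress the table entries in which the sub-trees do not belong together.

### 4.1 An Audited Proof System

We use the following theorem of Babai, Fortnow, and Lund (1991), in the oracle formulation of Fortnow, Rompel, and Sipser (1994).

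**Fact 1.** *Every language $\mathcal L\in\mathrm{NEXP}$ has a probabilistic polynomial-time oracle verifier with two properties. If $w\in\mathcal L$, some oracle makes it accept with probability 1. If $w\notin\mathcal L$, every oracle makes it reject with probability at least $1/2$.*

By padding, assume that the verifier uses $m$ coins and asks exactly $m$ queries to an oracle $\{0,1\}^m\to\{0,1\}$. Here $m\ge\max(2,|w|)$ is a power of two, polynomial in $|w|$. A *run* is a list of $m$ address–answer pairs. It is *accepting for* coins $\rho$ if the verifier, given those coins and answers, asks exactly those addresses and accepts.

Fix $n$, an input $w$, and a key length $\tau\ge0$. Actions and observations are bits. To *emit* a string is to use its bits as consecutive actions. The schedule below is fixed. Unscheduled observations are 0 and unscheduled actions are ignored. The initial state contains hidden, independent, uniform indices $I_1,\dots,I_k\in\{1,\dots,m\}$.

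1. Agent $n$ observes independent uniform strings $\rho_1,\dots,\rho_k\in\{0,1\}^m$.

2. For each $j\le k$, agent $n$ emits a run $(y_{j,\ell},\beta_{j,\ell})_{\ell\le m}$. Agent $j$ observes the address $x_j=y_{j,I_j}$. To keep the timing independent of $I_j$, the $p$-th bits of all $m$ addresses are emitted in one block. The selected bit is buffered and delivered at the end of that block.

3. Agent $n$ observes $I_1,\dots,I_k$, and then independent uniform *keys* $\xi_1,\dots,\xi_k\in\{0,1\}^\tau$.

4. In turn, each agent $j\le k$ emits an answer bit $\alpha_j$ and an $m$-bit address $\hat x_j$. Each emitted bit becomes the next observation of agent $n$.

5. Agent $n$ emits a copy of every scheduled bit that it observed or emitted in phases 1–4. It then emits the value of every gate of a fixed circuit of fan-in two, whose inputs are these copies. One output says whether every run is accepting for its $\rho_j$. The other outputs are specified later.

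Let $t_0$ be the stage at which phase 2 is complete and nothing from phase 3 has been observed. Write $y_j=y_{j,I_j}$ and $\beta_j=\beta_{j,I_j}$.

There are two kinds of *audit*. A *copy audit* checks one bit of $\hat x_j$ against $x_j$, or one phase-5 copy against its original. A *gate audit* checks one emitted gate value against the emitted values of its inputs, or checks that the emitted acceptance output is 1. Each audit concerns at most three bits, all observed or emitted by a single agent.

Let $N$ be the number of audits, and put $\lambda=1/(2N+1)$. The initial state also contains an independent hidden *mode*:

- Each audit is chosen with probability $2\lambda$. The state records the audited bits as they are produced. The last stage pays $-1$ if the audit fails.
- The *test* is chosen with probability $\lambda$. The last stage pays $-Z$, where $Z$ is, up to sign, one emitted output bit of the circuit.

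All other rewards are zero, and the mode does not affect observations. Both tests below have the following property for a constant $\kappa\in(0,1]$:

$$\text{if all audits pass, then }\ \mathbf E[Z\mid\text{all actions and observations}]=\kappa\prod_{j\le k}\mathbf 1[\alpha_j\ne\beta_j]. \tag{4.1}$$

The state consists of a clock, the mode, the indices and a constant number of further bits. Our circuits have size polynomial in $m+\tau$, so $|M|$ is polynomial in $m+\tau$ too.

If $w\in\mathcal L$, fix an oracle $A$ that is always accepted. In the *honest* joint policy, agent $n$ emits the runs given by $A$, and correct copies and gate values. Agent $j$ emits $\alpha_j=A(x_j)$ and $\hat x_j=x_j$. All agents ignore unscheduled observations and play 0 when they have nothing to emit.

**Lemma 5** (Gap). *Assume (4.1), and put $g=\kappa\lambda(2m)^{-k}$. If $w\in\mathcal L$, the honest joint policy is optimal and has value 0. Otherwise every joint policy has value at most $-g$.*

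*Proof.* Fix a joint policy and condition on the coins, indices and keys. This determines all actions and observations. If some audit fails, the expected reward is at most $-2\lambda+\lambda=-\lambda$. Otherwise it is $-\kappa\lambda\prod_j\mathbf 1[\alpha_j\ne\beta_j]$. So it is never positive, and under honest play it is 0.

Suppose $w\notin\mathcal L$. Agent $j$ observes only $x_j$, so $\alpha_j=A_j(x_j)$ for some oracle $A_j$. With probability at least $2^{-k}$, the verifier rejects $A_j$ on $\rho_j$ for every $j$. Fix such coins. The emitted runs are then fixed, independently of the indices.

If one run is not accepting, some audit fails for all indices and keys. Otherwise each run $j$ has a position $\ell_j$ with $\beta_{j,\ell_j}\ne A_j(y_{j,\ell_j})$. With probability $m^{-k}$ we have $I_j=\ell_j$ for every $j$. The expected reward is then at most $-\kappa\lambda$, whether or not the audits pass. □

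To read an entry $(s,\boldsymbol\gamma)$ of an honest value table, choose for each agent an observation history leading to $\gamma_i$. These histories need not agree with each other or with $s$. From this point on, however, each agent extends its chosen history and acts honestly with respect to it.

**Lemma 6** (Audit states). *If $s\in\mathcal S^t$ is in an audit mode, the honest table $V^t(s,\cdot)$ depends only on the sub-tree of the audited agent. For each $j\le k$, the columns of agent $j$'s matrix that belong to audit states span a space of dimension at most $m+1$.*

*Proof.* If no audited bit has been produced yet, the audit will pass and the value is 0.

Otherwise, the audited bits still to come are emissions of the audited agent that do not depend on its future observations. For a copy audit this holds because the original is in the past. For a gate audit it holds because phase 5 has begun. This proves the first claim.

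As a function of $\gamma_j$, an audit column is therefore either constant or a function of one bit of $\hat x_j$ that $\gamma_j$ already determines. The constant function and at most $m$ such bits span these columns. □

### 4.2 The Exponent Is Optimal

**Theorem 3.** *Fix $n\ge2$ and constants $c,\eta>0$. The input is an $n$-agent Dec-POMDP $M$ with binary actions and observations, together with integers $r$ and $1/g$ in unary. It is NEXP-hard to distinguish the following cases:*

- *some optimal joint policy $\boldsymbol\pi$ has value 0 and $\ |M|^c\,r^{(n-1)/2-\eta}\,e_r(\boldsymbol\pi)\le g/4$;*
- *every joint policy has value at most $-g$.*

*Proof.* Identify keys with elements of the field $\mathbb F$ of size $q=2^\tau$. For an address $x$, put $F_x(\xi)=\sum_{p=1}^mx[p]\,\xi^{p-1}$. Let the circuit compute

$$\prod_{j\le k}\mathbf 1[\alpha_j\ne\beta_j]\cdot\mathbf 1\big[F_{\hat x_j}(\xi_j)=F_{y_j}(\xi_j)\big], \tag{4.2}$$

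and let $Z$ be the emitted value of this output. When all audits pass, $\hat x_j=y_j$, so (4.1) holds with $\kappa=1$. By Lemma 5, it remains to approximate the honest value tables when $w\in\mathcal L$. Lemma 6 handles the audit states exactly.

*Test states with $t\le t_0$.* Start from any table entry. The addresses $\hat x_j$ and $y_j$ that eventually enter (4.2) may differ. They are independent of the keys, which have not been drawn. Honesty gives $\alpha_j=A(\hat x_j)$ and $\beta_j=A(y_j)$.

Condition on these addresses. If $\hat x_j=y_j$, the $j$-th factor is zero. Otherwise $F_{\hat x_j}-F_{y_j}$ is a nonzero polynomial of degree below $m$, so the factor is nonzero with probability at most $m/q$. Since the keys are independent,

$$|V^t(s,\boldsymbol\gamma)|\le(m/q)^k .$$

We approximate all these entries by zero.

*Test states with $t>t_0$.* Agent $j$ has now seen its whole address, so $\gamma_j$ determines the bits that it has yet to emit. For $\xi\in\mathbb F$, define

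$$\sigma_\xi(\gamma_j)=(\alpha_j,F_{\hat x_j}(\xi))\in\{0,1\}\times\mathbb F,$$

where every bit already emitted is replaced by 0.

Fix $s$, the other sub-trees with their chosen histories, and the key bits still to come. Because $F_x(\xi)$ is additive in the bits of $x$, the outcome $Z$ depends on $\gamma_j$ only through $\sigma_{\xi_j}(\gamma_j)$. Now average over the remaining key bits. Every test column of agent $j$'s matrix is then a linear combination of the $2q^2$ functions

$$\gamma_j\mapsto\mathbf 1[\sigma_\xi(\gamma_j)=z],\qquad\xi\in\mathbb F,\ z\in\{0,1\}\times\mathbb F.$$

We keep all these entries exactly.

*Choice of parameters.* With $r=2q^2+m+1$, we have shown that $e_r(\boldsymbol\pi)\le h(m/q)^k$. If $q\ge m$, then $q^2\le r\le3q^2$, and so

$$|M|^c\,r^{k/2-\eta}\,e_r(\boldsymbol\pi)\le3^{k/2}\,|M|^c\,h\,m^k\,2^{-2\eta\tau}.$$

The quantities $|M|$, $h$ and $1/g$ are polynomial in $m+\tau$. Taking $\tau=C\log_2m$ for a sufficiently large integer constant $C$ makes the right-hand side at most $g/4$. Then $q$ and $r$ are polynomial in $m$, and the field and the whole instance can be constructed in polynomial time. □

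**Corollary 3.** *Fix $n\ge2$ and $c,\eta>0$. Unless EXP = NEXP, no algorithm running in time $2^{\mathrm{poly}(|M|,r,1/\epsilon)}$ outputs, for every $n$-agent instance, policy trees $\hat{\boldsymbol\pi}$ with*

$$V(\hat{\boldsymbol\pi})\ge V(\boldsymbol\pi)-|M|^c\,r^{(n-1)/2-\eta}\,e_r(\boldsymbol\pi)-\epsilon\qquad\text{for all }\boldsymbol\pi.$$

*Proof.* Run the algorithm with $\epsilon=g/4$ and evaluate its output in exponential time. The value is at least $-g/2$ in the first case of Theorem 3, and at most $-g$ in the second. □

### 4.3 Monotone Mixing

The fingerprints in (4.2) compare addresses with a small error. Two order comparisons can do so exactly.

**Theorem 4.** *The input is a two-agent Dec-POMDP with binary actions and observations, together with an integer $1/g$ in unary. It is NEXP-hard to distinguish the following cases:*

- *some optimal joint policy has value 0, and all its value tables have the exact form*
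$$V^t(s,\gamma_1,\gamma_2)=\phi^t_s\big(u^t_1(s,\gamma_1)+u^t_2(s,\gamma_2)\big) \tag{4.3}$$
*with real utilities and nondecreasing functions $\phi_s^t$;*
- *every joint policy has value at most $-g$.*

*Proof.* Take $\tau=0$, drop the subscript $j=1$, and read addresses as integers. For $b\in\{0,1\}$, let the circuit compute

$$Z_b^{\ge}=\mathbf 1[\alpha=b,\ \beta\ne b,\ \hat x\ge y],\qquad Z_b^{>}=\mathbf 1[\alpha=b,\ \beta\ne b,\ \hat x>y].$$

In the transition out of stage $t_0$, the test mode secretly selects one of these four outputs uniformly and stores the selection in the state. Accordingly, $Z$ is $Z_b^{\ge}$ or $-Z_b^{>}$. If the circuit is evaluated correctly, the mean of $Z$ over the selection is

$$\tfrac14\,\mathbf 1[\alpha\ne\beta]\,\mathbf 1[\hat x=y]. \tag{4.4}$$

So Lemma 5 applies with $\kappa=1/4$. We verify (4.3) for the honest policy.

In audit states it follows from Lemma 6, with $\phi$ the identity. In test states with $t\le t_0$, honesty gives $\alpha=A(\hat x)$ and $\beta=A(y)$. Then (4.4) vanishes, and so does the value.

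Now fix a test state with $t>t_0$. It determines $b$ and the comparison. Put $u(\gamma_1)=-1$ if $\alpha$ is still to be emitted and differs from $b$. Otherwise let $u(\gamma_1)$ be the integer $\hat x$ with its already emitted bits replaced by 0.

For fixed $\gamma_2$, the selected output bit is a nondecreasing function of $u(\gamma_1)$. It therefore equals $\mathbf 1[u(\gamma_1)\ge\theta(\gamma_2)]$ for some threshold $\theta(\gamma_2)$. The state determines whether the value is this bit or its negative.

- In the first case, take $u_1=u$, $u_2=-\theta$ and $\phi(z)=\mathbf 1[z\ge0]$.
- In the second case, take $u_1=-u$, $u_2=\theta$ and $\phi(z)=-\mathbf 1[z\le0]$.

Both functions $\phi$ are nondecreasing. □

This is consistent with Corollary 2. After the utilities are rescaled to $[0,1]$, these thresholds separate points that are exponentially close.

## 5. Discussion

Table 1 collects the results.

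| Form of the value tables | Guarantee in polynomial space | Lower bound |
|---|---|---|
| Additive, total error $e$ | Loss at most $4e$ | |
| Rank $r$, exact | No loss | PSPACE-hard |
| Rank $r$, total error $e$ | Loss at most $4(2d)^{(n-1)/2}e$ | A smaller exponent of $r$ is NEXP-hard |
| Smooth as in Corollary 2, exact | Inverse polynomial loss | |
| Monotone function of a sum, exact | | NEXP-hard |

Table 1: Planning against a joint policy with compressible values, for polynomial $r$ and $L$.

Three points delimit these results.

First, the representation must be accurate on combinations of sub-trees that never occur together. In Theorem 3, the honest policy earns reward 0 on every trajectory, so its tables vanish on all entries of positive probability. Even a perfect constant fit on those entries leaves the problem NEXP-hard.

Second, the planners do not certify that an optimal policy is compressible. Their guarantees hold against all policies at once, and yield optimality when an exactly compressible optimal policy exists.

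Third, Definition 3 exempts agent $n$. By the expansion in Appendix A.2, a table of rank at most $r$ has rank at most $|\mathcal S|r^{n-1}$ for that agent. For two agents, imposing the condition on both thus changes $r$ by a factor of at most $|\mathcal S|$, and the exponent $1/2$ remains optimal. For $n\ge3$, Theorem 1 holds under this stronger condition as well, but we have not shown that its exponent remains optimal.

## 6. Related Work

The closest work on Dec-POMDPs is that of Boularias and Chaib-draa (2008), who apply linear compression to the sets of policies maintained by dynamic programming. Poupart and Boutilier (2002) studied linear value-directed compression for one agent. Our condition concerns only the sub-trees of a single joint policy, and the planner never stores a set of undominated policies.

History compression underlies the exact methods of Oliehoek et al. (2013), Dibangoye, Amato, Buffet, and Charpillet (2016), and Koops, Jansen, Junges, and Simão (2023). Koops, Junges, and Jansen (2024) cluster sliding windows. Kao and Subramanian (2022) bound the loss from given compressions that approximately predict rewards and observations. Liu and Zhang (2023) obtain planning guarantees from observability and information sharing. We make no such assumptions on the model.

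The additive and monotone forms are modeled on VDN (Sunehag et al., 2018) and QMIX (Rashid et al., 2018), and Mahajan et al. (2021) use low-rank tensors. Those methods learn factorizations over actions. Our tables range over sub-trees, and our results do not address learning.

The square root has a close precedent in bandits and MDPs with inexact linear features. Du, Kakade, Wang, and Yang (2020) derive exponential sample lower bounds from nearly orthogonal vectors. Lattimore, Szepesvári, and Weisz (2020) use optimal design to show that few queries suffice if the error may grow by the square root of the dimension. We borrow this geometry. In those works the features are given and the resource is information. Here the model is known, the features are unknown, and the resource is computation.

Our reductions use the cross-examination of Fortnow et al. (1994) and standard polynomial fingerprints (Kushilevitz & Nisan, 1997). Making agents repeat their observations to a small-state environment comes from Bernstein et al. (2002). Hardness of approximation without a condition on values is due to Rabinovich et al. (2003). The new feature of our reductions is their control over the entire value table.

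## 7. Future Work

Two questions about thresholds remain. One is the optimal exponent when all $n\ge3$ agents have at most $r$ features. The other is whether the smoothness required in Corollary 2 is necessary. The first case left open is Lipschitz mixing of scalar utilities for three agents.

On the practical side, a blueprint is determined by a few representative steps at each stage. It would be interesting to generate those steps on demand, in the spirit of incremental expansion, and so avoid enumerating them.

## 8. Conclusions

If the value tables of one optimal joint policy have polynomial rank, a Dec-POMDP can be solved in polynomial space, however many histories its agents must distinguish. If the tables are only close to rank $r$ for all agents but one, the error is amplified by $r^{(n-1)/2}$, up to factors independent of $r$. No singly exponential planner achieves a smaller exponent unless EXP = NEXP. Additive tables avoid this amplification, whereas monotone factorization alone leaves the problem NEXP-hard.

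## Appendix A. Proofs

### A.1 Proof of Lemma 1

Viability is decided by a recursion of depth $h$. Each level enumerates the steps, which have polynomial length, and tests their successors one at a time. This uses polynomial space and also finds the first suitable step. Following those steps along an observation history gives the action of a generated policy.

Now fix the generated policies. Let $\vec\theta$ be an action-observation history of agent $n$ of length $t$, and let $a$ be one of its actions. Consider all sequences of states and of the other agents' observations up to stage $t$. Together with $\vec\theta$, each sequence determines all actions. Weight it by the product of $b^0$ and the corresponding entries of $P$.

Let $\bar R(\vec\theta,a)$ be the weighted sum of the stage-$t$ rewards when agent $n$ plays $a$. This sum can be accumulated one sequence at a time. The best-response value is $U(\emptyset)$, where $U=0$ on histories of length $h$ and

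$$U(\vec\theta)=\max_a\Big[\bar R(\vec\theta,a)+\sum_{o\in\mathcal O_n}U(\vec\theta,a,o)\Big].$$

A maximizing action gives the best response. The recursion has depth $h$, and its values are multiples of $\Delta^{-(h+1)}$ of magnitude at most $h$. It therefore uses polynomial space. The outer search stores only the current tuple, the best tuple and their values. □

### A.2 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* The case $W=0$ is trivial. Otherwise, for each $i\le k$, choose rows $\gamma_i^1,\gamma_i^2,\dots$ of agent $i$'s matrix that form a basis of its row space of maximum volume. There are at most $r$ of them. By Cramer's rule, every row $\gamma_i$ is a combination of these rows with coefficients $\bar v_i(\gamma_i)_j\in[-1,1]$. Expanding one agent at a time gives

$$W(s,\boldsymbol\gamma)=\sum_{j_1,\dots,j_k}\ \prod_{i\le k}\bar v_i(\gamma_i)_{j_i}\ W(s,\gamma_1^{j_1},\dots,\gamma_k^{j_k},\gamma_n).$$

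This defines $C_{s,\gamma_n}$, with unused coordinates set to zero. Round each coefficient toward zero to a multiple of $1/B$. Each of the at most $r^k$ products changes by at most $k/B$. □

*Proof of Lemma 4.* We use the determinant exchange argument (see Bhaskara, Mahabadi, & Vakilian, 2023). Work in the span of $X$, which we may assume is nonzero. Choose $x_1,\dots,x_{2d}\in X$ to maximize the determinant of $H=\sum_jx_jx_j^{\top}$ on this span. The maximum is positive.

Take $x\in X$, and put $\ell=x^{\top}H^{-1}x$ and $H'=H+xx^{\top}$. Then $\det H'=(1+\ell)\det H$.

Over the $2d+1$ vectors $y$ in the list $x_1,\dots,x_{2d},x$, the numbers $y^{\top}(H')^{-1}y$ sum to the dimension of the span, which is at most $d$. One of them is therefore at most $1/2$. Removing that vector leaves a list of length $2d$ with determinant at least $\frac12(1+\ell)\det H$. By maximality, $\ell\le1$.

Finally, put $c_j=x_j^{\top}H^{-1}x$. Then $\sum_jc_jx_j=x$ and $\sum_jc_j^2=\ell\le1$. □
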